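# A Short Proof of Complete Identification Criteria for Cross-World Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber, Boyles and Zarar (2020, Theorem 2) give three conditions which they state are necessary and sufficient for identifying the response to a cross-world policy. The necessity claim is false, as a graph with three vertices shows, so the theorem cannot be proved as printed. We prove its sufficiency half, including the identifying formula, and a corrected necessary and sufficient criterion covering the whole class of policies considered there. The proof is elementary and invokes no earlier identification theorem. Sufficiency follows by factoring one event. Necessity follows from explicit linear equations modulo 2, with four values per variable and a strictly positive observed distribution.

## 1 Introduction

A policy, or dynamic treatment regime, chooses each treatment from information available at the time (Robins, 1986). This information may include the treatment a unit would otherwise have received (Young et al., 2014). For the shift interventions on the treated of Sani et al. (2020), that value comes from the world in which no policy was ever run. Weber, Boyles and Zarar (2020), henceforth WBZ, allow covariates to come from either world as well, and call the result a *cross-world policy*.

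The proof of their main theorem transfers the problem to a second causal model. It then calls on results about path interventions (Shpitser & Tchetgen Tchetgen, 2016), edge policies (Shpitser & Sherman, 2018), shift interventions (Sani et al., 2020) and the ID algorithm (Richardson et al., 2023). The closest general theory is that of Correa et al. (2021), who reduce a counterfactual probability to district factors and test each for consistency and identifiability. A completeness proof along either route rests on earlier non-identification theorems. These require care both in reaching the marginal of the outcome and in keeping the observed distribution positive (Huang & Valtorta, 2008; Kivva et al., 2022).

Here four short lemmas replace all of this. Two steps account for the simplification. First, a single parity construction handles every obstruction caused by hidden variables. Second, one extra bit per variable carries that parity to the outcome. The extra bit never feeds back into the construction, so it does not matter where its route meets the obstruction.

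The other ingredients are known. We use the twin network of Balke & Pearl (1994), merged as in Shpitser & Pearl (2007), and the kernels of Tian & Pearl (2002). Our factorization is a case of the one in Correa et al. (2021). Parity counterexamples go back at least to Shpitser & Pearl (2006), and vector-valued ones appear in Lee et al. (2019). Extending elementary counterexamples is also the subject of the recent preprint arXiv:2612.11242.

### 1.1 Instances of Non-Identification

Identification can fail in exactly three ways, each familiar from other problems.

- **One mechanism is needed in both worlds.** Take $A_1\to Z\to A_2\to Y$ and $Z\to Y$, where the rule for $A_2$ reads the natural value of $A_2$. Then $Z$ acts as a recanting witness (Avin et al., 2005).
- **One district needs two values of a treatment.** Take $A\to Y$ and $A\leftrightarrow Y$, where the rule reads the natural value of $A$. This obstruction arises for effects on the treated (Shpitser & Pearl, 2009) and for recanting districts (Shpitser, 2013).
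- **A district has a hedge** (Shpitser & Pearl, 2006). Take the preceding graph, with a rule that reads only an additional isolated covariate.

WBZ exclude every relevant district that mixes variables from the two worlds. This excludes too much (Proposition 1).

## 2 Preliminaries

Bold letters denote sets of variables. An assignment to all variables is written $x$, with coordinates $x_V$. Every vertex counts among its own ancestors and descendants.

### 2.1 ADMGs and Causal Models

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $\mathbf V$, with a fixed topological order. Write $\mathcal G_{\mathbf B}$ for the subgraph induced on $\mathbf B$. A set is *ancestral* if it contains the parents of its members. A nonempty set is *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $\mathbf B$ are the *districts* of $\mathcal G_{\mathbf B}$, and they form the partition $\mathcal D(\mathcal G_{\mathbf B})$.

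A *hedge* for a connected set $\mathbf D$ is a connected set $\mathbf F\supsetneq\mathbf D$ such that every vertex of $\mathbf F\setminus\mathbf D$ has a child in $\mathbf F$. By acyclicity, $\mathbf F$ consists of ancestors of $\mathbf D$. Hence a district of $\mathcal G_{\mathbf B}$ has no hedge when $\mathbf B$ is ancestral.

A *model* consists of finite state spaces and structural equations $V=g_V(\mathrm{Pa}(V),\epsilon_V)$. The errors of two disjoint sets are independent whenever no bidirected edge joins the sets. A structural equation model with independent errors takes this form once its hidden variables are absorbed into the $\epsilon_V$. Our counterexamples are models of that kind, with at most one hidden bit per bidirected edge. The observed distribution $p$ is assumed strictly positive, so that fixing is defined.

### 2.2 Kernels and Fixing

Define
$$E_V(x)=\{g_V(x_{\mathrm{Pa}(V)},\epsilon_V)=x_V\},\qquad Q_{\mathbf B}(x)=\Pr\Big(\bigcap_{V\in\mathbf B}E_V(x)\Big).$$
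Then $Q_{\mathbf B}\ge Q_{\mathbf V}=p>0$, and two rules hold.

- **(Q1)** If $\mathbf B,\mathbf B'$ are disjoint and no bidirected edge joins them, then $Q_{\mathbf B\cup\mathbf B'}=Q_{\mathbf B}Q_{\mathbf B'}$. This is the independence of the errors.
- **(Q2)** If $\mathbf B'$ is ancestral in $\mathcal G_{\mathbf B}$, then $\sum_{x_{\mathbf B\setminus\mathbf B'}}Q_{\mathbf B}=Q_{\mathbf B'}$. To see this, sum in reverse order: when $x_V$ is reached, it occurs only in $E_V$.

A vertex $V$ is *fixable* in $\mathcal G_{\mathbf B}$ if, in that graph, its district contains none of its proper descendants. Fixing $V$ divides a kernel on $\mathbf B$ by its conditional for $V$ given the non-descendants of $V$ in $\mathcal G_{\mathbf B}$. It also removes $V$ from $\mathbf B$. We write $\phi_{\mathbf S}$ for fixing the vertices of $\mathbf S$ in succession. The following fact is known (Tian & Pearl, 2002; Richardson et al., 2023). Like all our results, it is proved in the Appendix.

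**Lemma 1.** *If a connected set $\mathbf D\subseteq\mathbf B$ has no hedge, the vertices of $\mathbf B\setminus\mathbf D$ can be fixed in succession, and $\phi_{\mathbf B\setminus\mathbf D}(Q_{\mathbf B},\mathcal G_{\mathbf B})=Q_{\mathbf D}$.*

## 3 Identification of Cross-World Policies

### 3.1 Formal Definitions

Fix disjoint sets $\mathbf A$ of treatments and $\mathbf Y$ of outcomes. Each treatment $A$ has natural inputs $\mathbf W_A^{\mathfrak N}$ and policy-world inputs $\mathbf W_A^f$. All inputs precede $A$, except that $A$ may be one of its own natural inputs. A *policy* is a family of functions $f=(f_A)$ of these inputs. Writing $V$ for the natural value of a variable, we define its value under the policy by
$$A(f)=f_A\big(\mathbf W_A^{\mathfrak N},\mathbf W_A^f(f)\big),\qquad V(f)=g_V\big(\mathrm{Pa}(V)(f),\epsilon_V\big)\quad(V\notin\mathbf A).\tag{1}$$
This is the definition of WBZ. They also require each rule to have a natural input and to read at most one version of each variable. We need neither restriction.

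The response is *identified* if, for all finite state spaces and all policies with the given inputs, models with the same $p$ give the same distribution to $\mathbf Y(f)$. This is the convention of unrestricted policies in Shpitser & Sherman (2018), on which WBZ rely. Some quantification over policies is unavoidable, since the policy that returns every natural treatment unchanged has an identified response in any graph.

For an assignment $x$, define $x^f$ recursively by
$$x^f_V=x_V\quad(V\notin\mathbf A),\qquad x^f_A=f_A\big(x_{\mathbf W_A^{\mathfrak N}},x^f_{\mathbf W_A^f}\big).$$

### 3.2 Graphical Representation

Let $\Delta$ be the set of descendants of $\mathbf A$. Take nodes $V$ and $V(f)$ for every variable, and merge them when $V\notin\Delta$, since they are then equal. Draw an arrow into each node from each variable argument of its equation. Let $\mathcal H$ be the resulting acyclic graph, restricted to the ancestors of the *outcome nodes* $\mathbf Y(f)$. Call the nodes $A(f)$ *policy nodes* and all others *structural nodes*. Put
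$$\mathbf N=\{V: V\text{ is a node of }\mathcal H\},\qquad \mathbf M=\{V\in\Delta\setminus\mathbf A: V(f)\text{ is a node of }\mathcal H\},\qquad \mathbf R=\mathbf N\cup\mathbf M.$$
By construction, $\mathbf Y\subseteq\mathbf R$, the set $\mathbf N$ is ancestral, and every parent of a vertex of $\mathbf M$ lies in $\mathbf R\cup\mathbf A$.

Sufficiency rests on one identity.

**Lemma 2.** *For every $x$,*
$$\{\mathbf N=x_{\mathbf N},\ \mathbf M(f)=x_{\mathbf M}\}=\bigcap_{V\in\mathbf N}E_V(x)\ \cap\bigcap_{V\in\mathbf M}E_V(x^f).\tag{2}$$

For necessity we use binary variables, added modulo 2. For $\mathbf D\subseteq\mathbf R$, put
$$\sigma_{\mathbf D}=\sum_{V\in\mathbf D\cap\mathbf N}V+\sum_{V\in\mathbf D\cap\mathbf M}V(f).$$
Call $\mathbf D$ *ambiguous* if, under some constant policy, two binary models with the same positive $p$ give different distributions to $\sigma_{\mathbf D}$. The next lemma produces ambiguous sets, and the one after it carries the ambiguity to the outcome.

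**Lemma 3.** *Suppose $\mathbf N\cap\mathbf M=\emptyset$. Let $\mathbf D\subseteq\mathbf F$ be connected sets with $\mathbf D\subseteq\mathbf R$. Let $\Gamma$ be a set of directed edges of $\mathcal G$ from $\mathbf V\setminus\mathbf D$ into $\mathbf F$. Then $\mathbf D$ is ambiguous if both of the following hold:*

1. *The vertices with an odd number of outgoing edges in $\Gamma$ are exactly those of $\mathbf F\setminus\mathbf D$.*
2. *For some treatment $A\notin\mathbf D$, exactly one directed path in $\Gamma$ from $A$ to $\mathbf D$ has all its vertices after $A$ in $\mathbf M$.*

**Lemma 4.** *Suppose $\mathbf D$ is ambiguous and no vertex of $\mathbf N\cap\mathbf M$ comes strictly after a vertex of $\mathbf D$. Then the response is not identified, even with four values per variable.*

### 3.3 Complete Identification Criteria

**Theorem 1.** *The response to a cross-world policy is identified if and only if the following hold:*

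- **(C1)** *$\mathbf N\cap\mathbf M=\emptyset$.*
- **(C2)** *If a treatment $A$ has a child in $\mathbf D\cap\mathbf M$, where $\mathbf D\in\mathcal D(\mathcal G_{\mathbf R})$, then $A\notin\mathbf D$ and $A$ has no child in $\mathbf D\cap\mathbf N$.*
- **(C3)** *No district of $\mathcal G_{\mathbf R}$ has a hedge in $\mathcal G$.*

*In that case*
$$p(\mathbf Y(f)=y)=\sum_{x_{\mathbf R}:\,x_{\mathbf Y}=y}\ \prod_{\mathbf D\in\mathcal D(\mathcal G_{\mathbf R})}\phi_{\mathbf V\setminus\mathbf D}(p,\mathcal G)(x^{\mathbf D}).\tag{3}$$
*Here $x$ is fixed arbitrarily outside $\mathbf R$, and $x^{\mathbf D}$ is $x$ with $x_A$ replaced by $x^f_A$ for each treatment with a child in $\mathbf D\cap\mathbf M$.*

If every rule reads the natural value of its own treatment, then $\mathbf R$ is ancestral and (C3) holds automatically.

### 3.4 The Criteria of Weber, Boyles and Zarar

WBZ state their conditions in a graph $\mathcal G'$ on $\mathbf V'=\mathbf V\cup\mathbf C$, where $\mathbf C$ contains a copy $V^c$ of each $V\notin\mathbf A\cup\mathbf Y$. Put $V^c=V$ for $V\in\mathbf A\cup\mathbf Y$. An edge $U\to V$ of $\mathcal G$ gives an edge $U\to V$ if $V\notin\mathbf Y$, and an edge $U^c\to V^c$ if $V\notin\mathbf A$. A copy shares the mechanism and errors of its original. Thus bidirected edges join two versions of the same variable, and versions of variables so joined in $\mathcal G$.

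Let $\mathbf Y^*$ be the set of ancestors of $\mathbf Y$ after adding $W\to A$ for each natural input $W\ne A$ of $A$, and $W^c\to A$ for each policy-world input. Their conditions are:

- **(W1)** The intervention is expressible as an edge policy on $\mathcal G$.
- **(W2)** In $\mathcal G'_{\mathbf Y^*}$, no treatment has a child in its own district.
- **(W3)** No district of $\mathcal G'_{\mathbf Y^*}$ meets both $\mathbf V\setminus\mathbf Y$ and $\mathbf C\cup\mathbf Y$.

Under an *edge policy*, each structural equation is evaluated once, and each edge leaving a treatment carries a prescribed function of that treatment and earlier values. We read (W1) as saying that for every $f$ with the given inputs, some edge policy has response $\mathbf Y(f)$ in all models.

**Proposition 1.** *Let $\mathcal G$ be $Z\to A\to Y$ with $Z\leftrightarrow Y$, and let the policy read the natural value of $A$. Then (W3) fails, but for every $f$,*
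$$p(Y(f)=y)=\sum_{z,a}p(z,a)\,p(y\mid Z=z,A=f(a)).$$
*Hence the "only if" half of Theorem 2 of WBZ is false.*

The other half holds, under fewer hypotheses.

**Theorem 2.** *Under (W1) and (W3), the response is identified by the formula of WBZ,*
$$\sum_{\mathbf Y^*\setminus\mathbf Y}\ \prod_{\mathbf D\in\mathcal D(\mathcal G'_{\mathbf Y^*})}\phi_{\mathbf V'\setminus\mathbf D}(p(\mathbf V'),\mathcal G'),\tag{4}$$
*where treatments take their assigned values along edges into $\mathbf C\cup\mathbf Y$. With a single outcome, (W3) alone suffices.*

Copies equal their originals under $p(\mathbf V')$. To avoid division by zero in (4), the vertices outside $\mathbf Y^*$ are fixed first, in reverse order, which amounts to summing them out.

With several outcomes, (W1) must concern the response (1), and not merely the shape of the paths from $\mathbf A$ to $\mathbf Y$. Consider $A_1\to Y_1\to A_2\to Y_2$, with each rule reading its own natural treatment. The intervened paths are single edges, and (W2) and (W3) hold. Yet $Y_1\in\mathbf N\cap\mathbf M$, so the response is not identified.

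## 4 Conclusion

The conditions of WBZ are sufficient but not necessary. A cross-world response is identified exactly when no mechanism is needed twice, no district needs two values of a treatment, and no district has a hedge. Both directions follow directly from the structural equations, and every failure is witnessed by two positive models with two bits per variable.

## Appendix

### Proofs

**Proof of Lemma 1.** Let $V$ be fixable in $\mathcal G_{\mathbf B}$, with non-descendants $\mathbf B'$ and district $\mathbf S\subseteq\mathbf B'\cup\{V\}$. By (Q2) and then (Q1), fixing $V$ divides $Q_{\mathbf B}$ by
$$\frac{Q_{\mathbf B'\cup\{V\}}}{Q_{\mathbf B'}}=\frac{Q_{\mathbf S}}{Q_{\mathbf S\setminus\{V\}}}=\frac{Q_{\mathbf B}}{Q_{\mathbf B\setminus\{V\}}},$$
and so yields $Q_{\mathbf B\setminus\{V\}}$.

Fix vertices outside $\mathbf D$ for as long as possible, and let $\mathbf F$ be the remaining set. In $\mathcal G_{\mathbf F}$, every vertex outside $\mathbf D$ has a proper descendant in its own district, and in particular has a child. Passing repeatedly to such a descendant leads into $\mathbf D$, so $\mathbf F$ is connected. As there is no hedge, $\mathbf F=\mathbf D$. □

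**Proof of Lemma 2.** Label each node $V$ of $\mathcal H$ by $x_V$ and each node $V(f)$ by $x^f_V$. These labels agree on merged nodes, and they satisfy the policy equations by the definition of $x^f$. The left side of (2) therefore says that every node equals its label. The right side says that the labels also satisfy the structural equations. An acyclic system has exactly one solution, so the two events coincide. □

**Proof of Lemma 3.** We use a fact about rooted trees. Put independent fair bits $u_e$ on the edges. Then the sums $\sum_{e\ni V}u_e$ at the non-root vertices are independent fair bits, because any prescribed sums determine the $u_e$ uniquely, working inward from the leaves. The sums at all vertices add to zero.

*The models.* Choose a bidirected spanning tree $T$ of $\mathbf D$, with root $V_0$. Add a set $T'$ of edges to obtain a bidirected spanning tree of $\mathbf F$. Take fair bits $u_e$ for $e\in T\cup T'$, a bit $\eta$ with $\Pr(\eta=1)=1/3$, and a fair bit as the value of each variable outside $\mathbf F$, all independent. Put
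$$\xi_V=\sum_{e\in T,\ e\ni V}u_e+\mathbb 1[V=V_0]\,\eta,\qquad s_V=\sum_{e\in T',\ e\ni V}u_e+\sum_{(U\to V)\in\Gamma}U.$$
For $\theta\in\{0,1\}$, model $\theta$ has the equations
$$V=s_V\quad(V\in\mathbf F\setminus\mathbf D),\qquad V=\xi_V+\theta s_V\quad(V\in\mathbf D).$$
No edge of $\Gamma$ leaves $\mathbf D$. So the $s_V$ and the variables outside $\mathbf D$ involve neither $\theta$, nor $\eta$, nor the bits on $T$. The same holds under any constant policy.

*The observed distributions agree.* Each $u_e$ with $e\in T'$ occurs twice in $\sum_{V\in\mathbf F}s_V$. By hypothesis 1, this sum therefore equals $\sum_{V\in\mathbf F\setminus\mathbf D}V=\sum_{V\in\mathbf F\setminus\mathbf D}s_V$. Hence $\sum_{V\in\mathbf D}s_V=0$.

By the tree fact, $\xi_{\mathbf D}$ has full support and is uniform given its parity, which is $\eta$. Adding a vector of even parity preserves this distribution, so $p$ does not depend on $\theta$. Now apply the tree fact to $T'$, with $\mathbf D$ contracted to the root. It shows that the variables outside $\mathbf D$ take every joint value, so $p$ is positive.

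*The parities differ.* Under a constant policy, $\sigma_{\mathbf D}=\eta+\theta\tau$, where
$$\tau=\sum_{V\in\mathbf D\cap\mathbf N}s_V+\sum_{V\in\mathbf D\cap\mathbf M}s_V(f)$$
is independent of $\eta$. Expand $\tau$ by substitution. The constant assigned to $A$ appears once for each path in $\Gamma$ from $A$ to $\mathbf D\cap\mathbf M$ that meets no other treatment. These are exactly the paths in hypothesis 2, so changing that constant flips $\tau$. Some constant policy therefore has $\Pr(\tau=1)\ge1/2$. Under it,
$$\mathbb E(-1)^{\sigma_{\mathbf D}}=\tfrac13\,\mathbb E(-1)^{\theta\tau}$$
equals $1/3$ for $\theta=0$ and is at most $0$ for $\theta=1$. □

**Proof of Lemma 4.** Keep the two binary models and the constant policy as first coordinates. We add a second bit $r$ to every variable, in the same way in both models.

Let $\mathbf S$ be the set of nodes summed in $\sigma_{\mathbf D}$, and let $\mathbf T$ be the set of their descendants in $\mathcal H$. For each node of $\mathbf T$ that is not an outcome node, mark one outgoing edge of $\mathcal H$. Take new independent bits $\zeta_V$ with $\Pr(\zeta_V=1)=1/3$. Writing $b_t$ for the first bit of a node $t$ of $\mathcal H$, prescribe
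$$r_t=\sum_{s\to t\text{ marked}}r_s+\begin{cases}\mathbb 1[V\in\mathbf D]\,b_t+\zeta_V&\text{if $t$ is a structural node for }V,\\ 0&\text{if $t$ is a policy node.}\end{cases}\tag{5}$$
Variables outside $\mathbf R$ get the second bit $\zeta_V$, and rules whose policy node is outside $\mathcal H$ output the second bit $0$.

At policy nodes, (5) uses only permitted inputs. It also prescribes just one mechanism per variable. Indeed, $V$ has two structural nodes only if $V\in\mathbf N\cap\mathbf M$. A marked edge into either would put $V$ strictly after a vertex of $\mathbf D$. So there is no such edge, and the two prescriptions agree.

Given the natural first bits, the natural second bits are the image of $(\zeta_V)$ under a triangular bijection, which is the same in both models. The observed distributions thus remain equal and positive.

Now sum (5) over $\mathbf T$. The second bit of each non-outcome node occurs once on each side, so
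$$\sum_{\text{outcome nodes }t\in\mathbf T}r_t=\sigma_{\mathbf D}+\zeta,$$
where $\zeta$ is the sum of a fixed set of $k\ge0$ of the $\zeta_V$. The left side is a function of $\mathbf Y(f)$. Its distribution differs between the models, because $\mathbb E(-1)^{\sigma_{\mathbf D}+\zeta}=3^{-k}\,\mathbb E(-1)^{\sigma_{\mathbf D}}$. □

**Proof of Theorem 1.** *Sufficiency.* By (C1), the events (2) partition the sample space as $x_{\mathbf R}$ varies, and on each of them $\mathbf Y(f)=x_{\mathbf Y}$. By (C2), the event contributed to (2) by a vertex $V$ of a district $\mathbf D$ is $E_V(x^{\mathbf D})$. The districts have mutually independent errors, so (2) has probability $\prod_{\mathbf D}Q_{\mathbf D}(x^{\mathbf D})$. Now (C3) and Lemma 1 give (3).

*Necessity.* In each case we find a set to which Lemma 4 applies.

Suppose (C1) fails, and let $V$ be the last vertex of $\mathbf N\cap\mathbf M$. Choose a path $A=V_0\to\dots\to V_k=V$ whose only treatment is $A$. With independent private fair bits, set $V_i=u_i+\theta V_{i-1}$ for $i\ge1$, and let every other variable be its own fair bit. For both $\theta=0$ and $\theta=1$, the distribution $p$ is uniform. Under the zero policy, $\sigma_{\{V\}}=V+V(f)=\theta A$. So $\{V\}$ is ambiguous, and Lemma 4 applies by the choice of $V$.

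Suppose instead that (C1) holds. The order hypothesis of Lemma 4 is then vacuous, and it suffices to supply the data of Lemma 3.

- *(C2) fails because a district contains $A$ and a child $V\in\mathbf M$ of $A$.* Let $\mathbf F$ be the vertex set of a simple bidirected path from $A$ to $V$ in that district. Take $\mathbf D=\mathbf F\setminus\{A\}$ and $\Gamma=\{A\to V\}$.
- *(C2) fails because a district not containing $A$ contains children $U\in\mathbf N$ and $V\in\mathbf M$ of $A$.* Take $\mathbf D=\mathbf F$ to be that district, and $\Gamma=\{A\to U,\ A\to V\}$.
- *(C3) fails because a district $\mathbf D$ has a hedge $\mathbf F$.* Let $\Gamma$ contain one edge from each vertex of $\mathbf F\setminus\mathbf D$ to a child in $\mathbf F$. Since $\mathbf D$ is a maximal connected subset of $\mathbf R$, the set $\mathbf F\setminus\mathbf R$ is nonempty. Let $A$ be its last vertex. On the unique path in $\Gamma$ from $A$ to $\mathbf D$, all later vertices lie in $\mathbf R$. None lies in $\mathbf N$, because $\mathbf N$ is ancestral and $A\notin\mathbf N$, so all lie in $\mathbf M$. Finally, $A$ is outside $\mathbf R$ and is a parent of a vertex of $\mathbf M$, so it is a treatment. □

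**Proof of Proposition 1.** Here $\mathbf Y^*=\{Z,A,Y\}$, and the district $\{Z,Y\}$ violates (W3). Since $\epsilon_A$ is independent of $(\epsilon_Z,\epsilon_Y)$,
$$\Pr(Z=z,\ A=a,\ g_Y(b,\epsilon_Y)=y)=p(a\mid z)\,\Pr(Z=z,\ g_Y(b,\epsilon_Y)=y).$$
Taking $a=b$ shows that the last probability is $p(z)\,p(y\mid Z=z,A=b)$. Now take $b=f(a)$ and sum over $z$ and $a$. □

**Proof of Theorem 2.** *No outcome lies in $\mathbf N\cap\Delta$.* For a single outcome $Y\in\Delta$, the natural node $Y$ leads only to later variables, so it is not an ancestor of $Y(f)$. In general $\mathbf Y\cap\Delta\subseteq\mathbf M$, and (W1) implies (C1) for the following reason. If the $\epsilon_V$ are mutually independent, the joint distribution under an edge policy is the product of the conditionals $p(x_V\mid\mathrm{Pa}(V))$, evaluated at the values the edges carry. It is therefore determined by $p$. The counterexample built above when (C1) fails has mutually independent errors, so it would contradict (W1).

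*The two graphs.* Let $\mathbf L=\mathbf Y^*\cap(\mathbf V\setminus\mathbf Y)$, $\mathbf K=\{V\notin\mathbf A:V^c\in\mathbf Y^*\}$ and $\mathbf B=\mathbf L\cup\mathbf K$. By (W3), the sets $\mathbf L$ and $\mathbf K$ are disjoint, and no bidirected edge joins them. The set $\mathbf B$ is ancestral and contains $\mathbf Y$ and the inputs of its treatments, so $\mathbf R\subseteq\mathbf B$.

A directed path in $\mathcal H$ that starts at a version of a variable in $\Delta$ visits only such versions. By the first paragraph, it visits no natural outcome. Replacing each $V(f)$ by $V^c$ therefore turns it into a directed walk in the graph defining $\mathbf Y^*$, with any step $A\to A(f)$ collapsed. Hence $\mathbf N\cap\Delta\subseteq\mathbf L$ and $\mathbf M\subseteq\mathbf K$.

*The formula.* For each value of the errors, exactly one $x_{\mathbf B}$ satisfies $E_V(x)$ for all $V\in\mathbf L$ and $E_V(x^f)$ for all $V\in\mathbf K$, as one sees by solving in order. These equations include those on the right of (2), since $E_V(x)=E_V(x^f)$ for $V\notin\Delta$. So the solution has $x_{\mathbf Y}=\mathbf Y(f)$, and
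$$p(\mathbf Y(f)=y)=\sum_{x_{\mathbf B}:\,x_{\mathbf Y}=y}\ \prod_{\mathbf D\in\mathcal D(\mathcal G_{\mathbf L})}Q_{\mathbf D}(x)\prod_{\mathbf D\in\mathcal D(\mathcal G_{\mathbf K})}Q_{\mathbf D}(x^f).$$
Dropping the superscript $c$ identifies $\mathcal G'_{\mathbf Y^*}$ with $\mathcal G_{\mathbf B}$, and the marginal of $p(\mathbf V')$ on $\mathbf Y^*$ with $Q_{\mathbf B}$. Since $\mathbf B$ is ancestral, its districts have no hedges. By Lemma 1, the kernels in (4) are the $Q_{\mathbf D}$, so the last display is (4). □
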